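\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\script}[1]{\mathcal{#1}}
\newcommand{\sbar}{\overline{\sigma}}

\begin{document}

\title{A Short Proof of the Utility--Backlog Tradeoff\\
for Wireless Peer-to-Peer Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained analysis of Neely's peer-to-peer
scheduling algorithm with tit-for-tat constraints. Each user downloads one
infinite file and has a concave, continuous, non-decreasing utility on
$[0,\infty)$. If utility slopes are bounded, free allowances are positive, and
queues start empty, the deterministic $O(V)$ backlog bound reduces to a one-step
induction on the reputation queues alone. The remaining results do not need these
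three conditions. The constraints hold on every sample path. Utility is almost
surely within $O(1/V)$ of optimal if the topology renews with finite-variance
frame lengths, as i.i.d.\ and finite irreducible Markov topologies do. Weak
duality and a truncation of the link weights replace the usual optimal randomized
policies and queue moment estimates. For a general stationary ergodic topology
the gap tends to zero as $V\to\infty$, and an example shows that it need not be
$O(1/V)$.
\end{abstract}

\section{Introduction}

Consider mobile users that download long files from access points and from each
other. A scheduler selects the active links on every slot. It seeks a large
concave utility of the download rates, subject to tit-for-tat constraints that
limit what a user takes in terms of what that user gives. Neely \cite{p2p} treats
this problem with a drift-plus-penalty algorithm that has a parameter $V$ and two
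virtual queues per user. The main result of \cite{p2p} is a tradeoff. The
constraints are met and utility is within $O(1/V)$ of optimal. If also utility
slopes are bounded, free allowances are positive, and queues start empty, then
backlog never exceeds $C_1+C_2V$.

The backlog bound is proved in \cite{p2p} by applying the drift-plus-penalty
inequality to all queues together, splitting their joint norm, finding a
threshold above which that norm cannot rise, and estimating the overshoot. The
utility bound is quoted from the theory of \cite{book}, where it rests on a
characterization of the optimum by stationary randomized policies.

The current paper proves both halves from the definition of the algorithm. Three
observations shorten the work.
\begin{itemize}
\item The reputation queues can be bounded on their own. If the free allowance is
charged to the \emph{next} queue value, their norm satisfies a monotone scalar
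recursion. No penalty term, joint norm, or overshoot estimate is needed.
\item An optimal policy never has to be constructed. It is enough that no policy
collects more weight on a slot than the max-weight decision does.
\item The link weights can be truncated in the analysis without losing utility.
The laws of large numbers then apply to bounded weights, so the almost sure
guarantee needs neither a slackness condition nor moment bounds on the queues.
\end{itemize}

One qualification is necessary. The model in \cite{p2p} asks only that the
topology be ergodic, and the rate $O(1/V)$ is false in that generality
(Lemma~\ref{lem:example}). The rate is proved here for topologies that renew with
finite-variance frame lengths. These include the i.i.d.\ and Markov classes for
which \cite{book}\cite{huang} establish it. The conclusion of \cite{p2p} that
utility can be made arbitrarily close to optimal is proved for every stationary
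ergodic topology.

Several ingredients come from prior work. The data queue bound, the comparison
with the idle decision, and the telescoping argument for the constraints are from
\cite{p2p}. The use of Jensen's inequality with auxiliary variables is from
\cite{book}. Fixed-length frames, and bounding one family of queues through
another, appear in \cite{universal}. The closest utility analysis is that of
Huang and Neely \cite{huang}, whose outline is followed here: they express the
drift through the dual function and freeze the queues over renewal frames. They
obtain their duality bound from a convexified problem, Carath\'eodory's theorem,
and a zero duality gap, and they state their result in expectation under a
slackness condition. Weak duality is a standard substitute in online allocation
\cite{balseiro}. Almost sure guarantees are given for i.i.d.\ states in
\cite{ribeiro}, under a negative drift condition through queue moment estimates
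in \cite{prob1}, and for an algorithm that projects its multipliers onto a
bounded set in \cite{bedi}. The contributions of this paper are the induction in
Lemma~\ref{lem:h}, the truncation in Lemma~\ref{lem:cap}, which leaves the
algorithm unchanged, and the example.

\section{Basic Model}

The model is that of \cite{p2p}. There is a finite set of devices, of which a
subset $\script{K}$ are users and the rest are access points. User $k$ wants one
infinite file, held by a non-empty set $\script{F}_k$ of other devices. A
\emph{link} is a pair $\ell=(n,k)$ with $k\in\script{K}$ and $n\in\script{F}_k$.
No other pair can deliver anything.

On slot $t\in\{0,1,2,\ldots\}$ the scheduler sees a topology state $\omega(t)$ and
picks a vector of link rates $\mu(t)\in\script{R}(\omega(t))$. Each
$\script{R}(\omega)$ is a non-empty set of non-negative vectors, is closed under
setting entries to zero, and satisfies $\sum_n\mu_{nk}\le x_k^{max}$ for all $k$.
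The download and upload of user $k$ are
\[
x_k(t)=\sum_n\mu_{nk}(t),\qquad y_k(t)=\sum_b\mu_{kb}(t).
\]
Both are at most $X=\sum_kx_k^{max}$. Dropping the subscript $k$ gives the
corresponding vector, and $\norm{\cdot}$ is the Euclidean norm.

\subsection{Topology Processes}

The process $\omega(t)$ is not affected by the decisions. Call it \emph{ergodic}
if there is a distribution $\pi$ such that, for each bounded measurable $h$, the
time average of $h(\omega(t))$ converges almost surely to $\int h\,d\pi$.
Stationary ergodic processes have this property by Birkhoff's theorem.

Call it a \emph{renewal topology} if there are random slots $t_0<t_1<\cdots$ such
that the frames $(\omega(t_r),\ldots,\omega(t_{r+1}-1))$ are i.i.d., are
independent of the segment before $t_0$, and have lengths $J_r=t_{r+1}-t_r$ with
finite second moment. Write $J$ for $J_0$. By the strong law of large numbers,
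such a process is ergodic, with
\begin{equation}\label{eq:cycle}
\E\Big[\sum_{t=t_0}^{t_1-1}h(\omega(t))\Big]=\E[J]\int h\,d\pi .
\end{equation}
An i.i.d.\ process has $J=1$. Cutting at the visits to one state covers every
finite irreducible Markov chain, periodic or not, and every countable irreducible
chain whose return time has finite second moment. It also covers independent
channel randomness modulated by such a chain.

\subsection{Optimization Objective}

Each user has weights $\alpha_k,\beta_k\ge0$ and a concave, continuous,
non-decreasing utility $\phi_k:[0,\infty)\to\mathbb{R}$.\footnote{This is the
standing assumption of \cite{p2p}. The function $\ln x$, also mentioned there,
does not satisfy it and is not treated here.} Call $\beta_k$ the \emph{free
allowance}. Subtracting constants, assume $\phi_k(0)=0$. Define
\[
\phi(x)=\sum_k\phi_k(x_k),\qquad a_k(t)=\alpha_kx_k(t)-y_k(t).
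\]
Let $\overline{x}(T)$ be the average of $x(0),\ldots,x(T-1)$, let $\overline{x}$
be its limit when one exists, and use the same notation for other processes. The
problem is:
\begin{align}
\mbox{Maximize:}\quad&\phi(\overline{x})\nonumber\\
\mbox{Subject to:}\quad&\overline{a}_k\le\beta_k\quad\forall k\in\script{K}.
\label{eq:tft}
\end{align}
Let $\phi^*$ be the supremum of the numbers $z$ for which some policy, with
positive probability, has limits that satisfy \eqref{eq:tft} and
$\phi(\overline{x})\ge z$. That policy may know the future, and its limits may be
taken along a subsequence of times.\footnote{If the problem is posed with time
average expectations, as in \cite{book}, take expectations before averaging in
the proof of Lemma~\ref{lem:dual}. The almost sure utility bounds below then give
bounds in expectation by Fatou's lemma and Jensen's inequality.}

\section{The Dynamic Algorithm}

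\subsection{Virtual Queues and Decisions}

The algorithm of \cite{p2p} keeps a data queue $Q_k(t)$ and a reputation queue
$H_k(t)$ for each user. The vector $\Theta(t)=(Q(t),H(t))$ starts at a fixed
non-negative value. Link $(n,k)$ has weight
\[
W_{nk}(t)=Q_k(t)+1_{\{n\in\script{K}\}}H_n(t)-\alpha_kH_k(t).
\]
Given $V\ge0$, slot $t$ consists of three steps:
\begin{itemize}
\item Choose $\gamma_k(t)\in[0,x_k^{max}]$ to maximize
$V\phi_k(\gamma_k)-Q_k(t)\gamma_k$.
\item Choose $\mu(t)\in\script{R}(\omega(t))$ to maximize $W(t)\cdot\mu$.
\item Update the queues:
\begin{align}
Q_k(t+1)&=\max[Q_k(t)+\gamma_k(t)-x_k(t),0],\label{eq:q}\\
H_k(t+1)&=\max[H_k(t)+a_k(t)-\beta_k,0].\label{eq:h}
\end{align}
\end{itemize}
As the definition requires, maxima are assumed to be attained and measurable.
Ties may be broken using the past, the present, and independent coin flips. The
one-slot change of each queue is bounded independently of $V$, so the same is
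true of each weight. Let $\delta$ be such a bound for the weights, and put
$D=X\delta$.

\subsection{The Drift-Plus-Penalty Inequality}

For a vector $v$ of link weights, define
\[
\sigma(v,\omega)=\sup_{\mu\in\script{R}(\omega)}v\cdot\mu .
\]
As a function of $v$, this is non-decreasing, subadditive, positively
homogeneous, and $X$-Lipschitz in the maximum norm. Because rates can be set to
zero, it is non-negative and is unchanged when negative weights are raised to
zero. Collecting terms by user shows that any rate vector $\mu$, with its
associated $x$ and $a$, satisfies
\begin{equation}\label{eq:weight}
W\cdot\mu=Q\cdot x-H\cdot a .
\end{equation}
Under the algorithm, this quantity equals $\sigma(t):=\sigma(W(t),\omega(t))$. Let
$B_Q=\frac12\norm{x^{max}}^2$, $B_H=\frac12\sum_k\max[\alpha_kx_k^{max},X]^2$, and
$B=B_Q+B_H$.

\begin{lem}\label{lem:drift}
On every slot,
\begin{align}
\tfrac12\norm{Q(t+1)}^2&\le\tfrac12\norm{Q(t)}^2\nonumber\\
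&\quad+Q(t)\cdot[\gamma(t)-x(t)]+B_Q,\label{eq:dq}\\
\tfrac12\norm{H(t+1)}^2&+\beta\cdot H(t+1)\le\tfrac12\norm{H(t)}^2\nonumber\\
&\quad+Q(t)\cdot x(t)-\sigma(t)+B_H.\label{eq:dh}
\end{align}
\end{lem}

\begin{IEEEproof}
Inequality \eqref{eq:dq} comes from squaring \eqref{eq:q}. For \eqref{eq:dh},
observe that
\[
H_k(t+1)^2+2\beta_kH_k(t+1)\le(H_k(t)+a_k(t))^2 .
\]
Indeed, either the left side is zero or the right side equals
$(H_k(t+1)+\beta_k)^2$. Sum over $k$, expand, and use \eqref{eq:weight}.
\end{IEEEproof}

Define $L(t)=\frac12\norm{\Theta(t)}^2+\beta\cdot H(t)$ and
\[
u(t)=V\phi(\gamma(t))-Q(t)\cdot\gamma(t)+\beta\cdot H(t).
\]
Since $\gamma=0$ is an option, $u(t)\ge\beta\cdot H(t)\ge0$. Adding \eqref{eq:dq}
and \eqref{eq:dh} gives
\begin{equation}\label{eq:dpp}
L(t+1)-L(t)+u(t)+\sigma(t)\le B+V\phi(\gamma(t)).
\end{equation}

\section{Algorithm Performance}

\begin{thm}\label{thm:main}
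The algorithm has the following properties.

(a) Suppose each $\phi_k$ has right-derivatives at most $\nu_k<\infty$, that
$\beta_{min}:=\min_k\beta_k>0$, and that $\Theta(0)=0$. Then for every topology
sequence and every $t$,
\begin{align*}
Q_k(t)&\le Q_k^{max}:=V\nu_k+x_k^{max},\\
\norm{H(t)}&\le H^{max}:=(B_H+Q^{max}\cdot x^{max})/\beta_{min}.
\end{align*}
Hence $\norm{\Theta(t)}\le\norm{Q^{max}}+H^{max}=:M(V)\le C_1+C_2V$ for constants
$C_1,C_2$ independent of $V$.

(b) For every topology sequence and every $k$,
\[
\limsup_{T\to\infty}\overline{a}_k(T)\le\beta_k,\qquad
\limsup_{T\to\infty}[\overline{\gamma}_k(T)-\overline{x}_k(T)]\le0 .
\]
Under the conditions of (a), the averages of $a_k-\beta_k$ and $\gamma_k-x_k$ over
any $T$ consecutive slots are at most $H^{max}/T$ and $Q_k^{max}/T$.

(c) For a renewal topology and $V>0$, almost surely
\[
\liminf_{T\to\infty}\phi(\overline{x}(T))\ge
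\phi^*-\frac1V\left(B+D\,\frac{\E[J(J-1)]}{\E[J]}\right).
\]
In the i.i.d.\ case the gap is at most $B/V$.

(d) For a stationary ergodic topology there is a deterministic function
$\epsilon(V)$, tending to $0$ as $V\to\infty$, such that for each $V>0$, almost
surely
\[
\liminf_{T\to\infty}\phi(\overline{x}(T))\ge\phi^*-\epsilon(V).
\]
\end{thm}

Parts (a)--(c) are proved in this section, and part (d) in the next.

\subsection{Bound on Data Queues $Q_k(t)$}

Assume the conditions of (a). If $Q_k(t)>V\nu_k$, then
$V\phi_k(\gamma_k)-Q_k(t)\gamma_k$ is strictly decreasing in $\gamma_k$, so
$\gamma_k(t)=0$ and the queue does not grow. Otherwise it grows by at most
$x_k^{max}$. Thus $Q_k(t)\le Q_k^{max}$ for all $t$.

\subsection{Bound on Reputation Queues $H_k(t)$}

\begin{lem}\label{lem:h}
Under the conditions of (a), $\norm{H(t)}\le H^{max}$ for all $t$.
\end{lem}

\begin{IEEEproof}
Put $h_t=\norm{H(t)}$. Using $\sigma(t)\ge0$, $Q(t)\le Q^{max}$, and
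$\beta\cdot H\ge\beta_{min}\norm{H}$ in \eqref{eq:dh} gives
\[
h_{t+1}^2+2\beta_{min}h_{t+1}\le h_t^2+2\beta_{min}H^{max}.
\]
The left side increases with $h_{t+1}$, so $h_t\le H^{max}$ implies
$h_{t+1}\le H^{max}$.
\end{IEEEproof}

This proves (a), with $C_2=\norm{\nu}+\nu\cdot x^{max}/\beta_{min}$ and
$C_1=\norm{x^{max}}+(B_H+\norm{x^{max}}^2)/\beta_{min}$.\footnote{The particular
value of $C_2$ in \cite{p2p} can also be recovered. By \eqref{eq:dpp},
$L(t+1)\le\frac12\norm{\Theta(t)}^2+B+V\phi(x^{max})$. So any slot on which
$\norm{\Theta}$ grows ends with $\beta\cdot H(t+1)\le B+V\phi(x^{max})$. Hence
$\norm{\Theta(t)}\le\norm{Q^{max}}+(B+V\phi(x^{max}))/\beta_{min}$ for all $t$,
and this bound grows no faster in $V$ than the one in \cite{p2p}.}

\subsection{Constraint Satisfaction}

Dropping the maxima in \eqref{eq:q}--\eqref{eq:h} and telescoping gives
\begin{align*}
\textstyle\sum_{t=s}^{s+T-1}[a_k(t)-\beta_k]&\le H_k(s+T),\\
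\textstyle\sum_{t=s}^{s+T-1}[\gamma_k(t)-x_k(t)]&\le Q_k(s+T).
\end{align*}
With (a), this is the second claim of (b). In general, \eqref{eq:dpp} shows that
$L(t)$ grows by at most $B+V\phi(x^{max})$ per slot. So
$\norm{\Theta(T)}=O(\sqrt{T})$, and taking $s=0$ gives the first claim.

\subsection{Bound on Utility}

From here on the topology is ergodic and $V>0$. Define
$\sbar(v)=\int\sigma(v,\omega)\,\pi(d\omega)$. The next lemma is weak duality.

\begin{lem}\label{lem:dual}
On every slot, $u(t)+\sbar(W(t))\ge V\phi^*$.
\end{lem}

\begin{IEEEproof}
Both $u$ and $W$ are determined by the queue values, so fix any $Q,H\ge0$. Take
$z<\phi^*$ and a policy that reaches $z$ in the definition of $\phi^*$. Choose a
sample path on which it does so and on which the time average of
$\sigma(W,\omega(t))$ converges to $\sbar(W)$. By \eqref{eq:weight}, that policy
has $Q\cdot x(t)-H\cdot a(t)\le\sigma(W,\omega(t))$ on every slot. Averaging and
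using \eqref{eq:tft} gives $Q\cdot\overline{x}-\beta\cdot H\le\sbar(W)$. Since
$\overline{x}$ is an option for $\gamma$,
\[
u\ge V\phi(\overline{x})-Q\cdot\overline{x}+\beta\cdot H\ge Vz-\sbar(W).
\]
Let $z$ increase to $\phi^*$.
\end{IEEEproof}

For an i.i.d.\ topology, $\E[\sigma(t)]=\E[\sbar(W(t))]$, so summing
\eqref{eq:dpp} already gives the gap $B/V$ in expectation. What follows allows
memory and removes the expectation. The idea is that a very large weight on a
usable link accounts for all of $V\phi^*$ by itself, so nothing is lost by
truncating it.

\begin{lem}\label{lem:cap}
There is a constant $c>0$, independent of $V$, such that the weights
$w_\ell(t)=\min[\max[W_\ell(t),0],cV]$ satisfy
\[
u(t)+\sbar(w(t))\ge V\phi^*\quad\mbox{on every slot.}
\]
\end{lem}

\begin{IEEEproof}
Let $1_\ell$ be the unit vector of link $\ell$, and call $\ell$ \emph{usable} if
$\sbar(1_\ell)>0$. Choose $c$ so that $c\,\sbar(1_\ell)\ge\phi^*$ for all usable
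links. If some usable link has $W_\ell>cV$, then
$\sbar(w)\ge\sbar(cV1_\ell)\ge V\phi^*$, and $u\ge0$ finishes the proof. Otherwise
$W$ exceeds $w$ only on unusable links. Monotonicity and subadditivity then give
$\sbar(W)\le\sbar(w)$, and Lemma~\ref{lem:dual} applies.
\end{IEEEproof}

Define the \emph{shortfall} $e(v,\omega)=\sbar(v)-\sigma(v,\omega)$. For fixed $v$
it has mean zero under $\pi$. Put $e(t)=e(w(t),\omega(t))$, so that
$|e(t)|\le cVX$, and let $e^*=\limsup_{T\to\infty}\overline{e}(T)$.

Truncation does not increase $\sigma$, so Lemma~\ref{lem:cap} gives
$u(t)+\sigma(t)\ge V\phi^*-e(t)$. Substitute this in \eqref{eq:dpp}, average over
$T$ slots, and use $L(T)\ge0$ and Jensen's inequality:
\[
V\phi(\overline{\gamma}(T))\ge V\phi^*-B-\overline{e}(T)-L(0)/T .
\]
The function $\phi$ is non-decreasing and uniformly continuous on bounded sets,
so (b) gives $\phi(\overline{x}(T))\ge\phi(\overline{\gamma}(T))-o(1)$. Therefore,
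on every sample path,
\begin{equation}\label{eq:gap}
\liminf_{T\to\infty}\phi(\overline{x}(T))\ge\phi^*-(B+e^*)/V .
\end{equation}

It remains to bound $e^*$. The shortfall is $2X$-Lipschitz in $v$, and each
$w_\ell(t)$ moves by at most $\delta$ per slot. Freezing the weights for $m$ slots
therefore costs at most $\sum_{i=0}^{m-1}2Di$:
\begin{equation}\label{eq:freeze}
\sum_{t=s}^{s+m-1}e(t)\le\sum_{t=s}^{s+m-1}e(w(s),\omega(t))+Dm(m-1).
\end{equation}

\begin{IEEEproof}[Proof of (c)]
Apply \eqref{eq:freeze} with $s=t_r$ and $m=J_r$, and let $Y_r$ be the sum on the
right. Frame $r$ is independent of the coin flips and of the topology before
$t_r$, which together determine $w(t_r)$ and $Y_0,\ldots,Y_{r-1}$. By
\eqref{eq:cycle}, the $Y_r$ are martingale differences. Also $|Y_r|\le cVXJ_r$, so
their second moments are bounded. The average of martingale differences with
bounded second moments tends to zero almost surely \cite[Thm.~4]{prob1}. With the
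ordinary strong law, this gives almost surely
\[
\limsup_{R\to\infty}\frac1R\sum_{t=t_0}^{t_R-1}e(t)\le D\,\E[J(J-1)],\qquad
\frac{t_R}{R}\to\E[J].
\]
The initial segment and a final incomplete frame are negligible, because $e(t)$
is bounded and $t_{R+1}/t_R\to1$. Thus $e^*\le D\,\E[J(J-1)]/\E[J]$. Substitute
this in \eqref{eq:gap}.
\end{IEEEproof}

\section{Extension to Stationary Ergodic Topologies}

Without renewals, \eqref{eq:freeze} can be used on windows of fixed length.

\begin{IEEEproof}[Proof of (d)]
Define
\[
\eta_m(s)=\max_{0\le v\le1}\frac1m\sum_{t=s}^{s+m-1}e(v,\omega(t))\in[0,X],
\]
where the maximum is over the unit cube of link weights. For $s=0$ and each fixed
$v$, the average tends to zero almost surely as $m\to\infty$. These averages are
all $2X$-Lipschitz in $v$, so the convergence is uniform on the cube. By bounded
convergence, $\epsilon_m:=\E[\eta_m(0)]\to0$.

By homogeneity, \eqref{eq:freeze} gives
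\[
\frac1m\sum_{t=s}^{s+m-1}e(t)\le cV\eta_m(s)+D(m-1).
\]
Fix $m$ and average over $s\in\{0,\ldots,T-1\}$. The left side becomes
$\overline{e}(T)+O(1/T)$. Birkhoff's theorem, applied to $\eta_m(s)$, gives
$e^*\le cV\epsilon_m+D(m-1)$ almost surely. With $m=\lceil\sqrt{V}\rceil$,
inequality \eqref{eq:gap} proves (d) for
\[
\epsilon(V)=B/V+D/\sqrt{V}+c\,\epsilon_{\lceil\sqrt{V}\rceil}.
\]
\end{IEEEproof}

The next lemma shows that $\epsilon(V)$ cannot be replaced by $O(1/V)$. It plays
no part in the proof of Theorem~\ref{thm:main}.

\begin{lem}\label{lem:example}
There are a two-user network that meets the conditions of
Theorem~\ref{thm:main}(a), a stationary ergodic topology, and a constant
$\kappa>0$, such that for every $V>1$, almost surely
\[
\limsup_{T\to\infty}\phi(\overline{x}(T))\le\phi^*-\kappa/\sqrt{V}.
\]
\end{lem}

\begin{IEEEproof}
See Appendix.
\end{IEEEproof}

\section{Conclusions}

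The tradeoff of \cite{p2p} follows from the two inequalities of
Lemma~\ref{lem:drift}. With bounded slopes, positive free allowances, and empty
initial queues, the second inequality bounds the reputation queues by induction.
The sum of the two gives the constraints on every sample path. Combined with weak
duality for truncated weights, it also gives an almost sure utility gap of
$O(1/V)$ for renewal topologies with finite-variance frames, and a vanishing gap
for stationary ergodic topologies. Ergodicity alone does not give the rate
$O(1/V)$.

\section*{Appendix --- Proof of Lemma \ref{lem:example}}

Take one access point, which alone holds the files of users 1 and 2. Let
$\alpha_k=0$, $\beta_k=x_k^{max}=1$, and $\Theta(0)=0$, so the link to user $k$ has
weight $Q_k(t)$. Let $\phi_1(x)=\min[2x,1]$ and $\phi_2(x)=x$. The access point
sends at most one packet per slot. In state 1 it can reach only user 1, and in
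state 2 it can reach either user.

The two states alternate in runs whose lengths are independent copies of a
variable $Z$ with $\Pr[Z=j]\propto j^{-5/2}$ for $j\ge1$. Since $\E[Z]<\infty$, the
pair (state, remaining run length) is an irreducible, aperiodic, positive
recurrent Markov chain. Start it in steady state. Then $\omega(t)$ is stationary
ergodic and spends half its time in each state. Serving user $i$ in state $i$
shows that $\phi^*\ge3/2$.

Now run the algorithm with $V>1$. By Theorem~\ref{thm:main}(a), $Q_1(t)\le2V+1$ and
$Q_2(t)\le V+1<2V$. If user 1 is not served on a slot in state 2, then
$Q_1(t)\le Q_2(t)<2V$. This forces $\gamma_1(t)\ge1/2$, so $Q_1$ rises by at least
$1/2$. If user 1 is served, $Q_1$ falls by at most $1$. Hence, if user 1 is served
$n$ times during a state 2 run of length $j$,
\[
(j-n)/2-n\le2V+1 .
\]
For $j\ge8V+4$ this gives $n\ge j/6$. These slots are lost to user 2. Runs of
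state 2 occur at rate $1/(2\E[Z])$, so the strong law gives, almost surely,
\[
\limsup_{T\to\infty}\overline{x}_2(T)\le
\frac12-\frac{\E[Z\,1_{\{Z\ge8V+4\}}]}{12\,\E[Z]}\le\frac12-\frac{\kappa}{\sqrt{V}}
\]
for a constant $\kappa>0$ independent of $V$. Since $\phi_1\le1$, the lemma
follows.

\end{document}
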